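# Coarse-Graining Directed Graphs: Almost as Good as Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral networks on directed graphs are known to be consistent under coarse-graining when the edge weights split into two diverging scales. We ask how far an *arbitrary* finite weighted digraph can be coarse-grained. Signals are translated by stochastic matrices, and errors are measured on the Laplacian resolvent in the $\ell^\infty$ operator norm. We prove that if any matrix of rank $k$ approximates the resolvent to within $\varepsilon$, then a digraph on $O(k)$ nodes does so to within $O(\varepsilon\log 2k)$. The constants are absolute, and the logarithm is necessary up to a factor $O((\log\log k)^4)$. We also bound the number of nodes required in terms of the eigenvalues alone, optimally up to constants for every real spectrum. Finally, resolvent networks with forward filters and a convex Lipschitz non-linearity such as ReLU transfer to coarse graphs of these sizes, at the cost of one further logarithm in the error.

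## 1 Introduction

A central promise of spectral graph networks is that their output depends on the object a graph describes, and hardly on the resolution at which it is described. Koke and Cremers (2024) brought this promise to directed graphs. Their Dir-ResolvNets use polynomials in the resolvent of the Laplacian as filters. If the weights inside certain balanced clusters tend to infinity, the resolvent and the network output converge to those of the graph with the clusters collapsed. Koke (2026) identified the limit without the balance assumption, and Koke et al. (2026) treated further architectures on undirected graphs.

These results start from a given separation into strong and weak edges. They do not say how many nodes are needed to describe a given digraph to a given accuracy.

There is one obvious obstruction: a description on $k$ nodes yields a rank-$k$ approximation of the resolvent. A graph, however, needs non-negative weights, and pooling should be an averaging operation. For general matrices non-negativity can be very expensive, even when errors are allowed (Kol et al., 2014). Work on Markov chains accordingly treats rank and non-negative rank as separate notions (Zhang and Wang, 2018).

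The closest quantitative results concern reversible chains. Fornace and Lindsey (2025) compress such a chain to a subset of its states. They bound the heat-kernel error in nuclear norm by the Nyström error of that subset, times a factor proportional to its size. Avena et al. (2020) select nodes through random forests. Their error bounds involve hitting times, for which they obtain averaged lower estimates. To our knowledge, no previous result compares coarse-graining with the best low-rank approximation on general digraphs.

**Contributions:** We show that, in the $\ell^\infty$ operator norm and with stochastic translation operators, rank is the only obstruction to coarse-graining, up to a constant factor in size and a logarithm of the rank in accuracy (Theorem 3.1). This logarithm is nearly optimal (Theorem 3.2). We then prove a sampling theorem for digraphs (Theorem 3.4). With it we determine, up to constants, the best and the worst case among all digraphs with a given real spectrum (Theorem 3.5). Finally we transfer entire forward Dir-ResolvNets with convex non-linearities to the coarse graphs (Theorem 4.1).

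## 2 Diffusion on directed graphs

**Weighted directed graphs:** A digraph $G$ has a set $V$ of $N$ nodes, node weights $\mu_x>0$ and edge weights $W_{xy}\ge0$. Its Laplacian is
$$L=M^{-1}(D^{\rm in}-W),\qquad M=\operatorname{diag}(\mu),\qquad D^{\rm in}_{xx}=\sum_yW_{xy}.$$
We call $G$ **balanced** if $\sum_yW_{xy}=\sum_yW_{yx}$ for all $x$. This is assumed only where stated.

The matrix $-L$ generates a random walk that jumps from $x$ to $y$ at **rate** $W_{xy}/\mu_x$. Any non-negative rates can be realized with any node weights, so we specify graphs by their rates. For $S\subseteq V$, let $h(S)$ be the mean time the walk needs to hit $S$, maximized over starting nodes.

**Signals and measures:** Signals are real column vectors with the maximum norm $\|\cdot\|$. Measures are non-negative row vectors, and $|\xi|$ is the $\ell^1$-norm of a row vector $\xi$. The operator norm $\|F\|$ is the largest $\ell^1$-norm of a row of $F$. A matrix is **stochastic** if its rows are probability measures. Inequalities between vectors or matrices are entrywise.

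**Resolvents:** For $q>0$, the matrix $P_q=q(L+q)^{-1}$ is stochastic, and hence a contraction in our norm on every digraph. We write $R=P_1=(L+I)^{-1}$. Other negative resolvent parameters reduce to this one by rescaling $W$.

**Definition 2.1.** A **coarse-graining** of $G$ with error $\varepsilon$ consists of a digraph $\underline G$, with resolvent $\underline R$, and stochastic matrices $J^\uparrow,J^\downarrow$ such that
$$\|R-J^\uparrow\underline R\,J^\downarrow\|\le\varepsilon .$$
Let $\kappa_G(\varepsilon)$ be the least number of nodes of such a $\underline G$. Let $r_G(\varepsilon)$ be the least rank of any real matrix $F$ with $\|R-F\|\le\varepsilon$.

Averaging over clusters and copying values back, as in Koke and Cremers (2024), is a special case. In general a node may be shared between several coarse nodes. Clearly $r_G(\varepsilon)\le\kappa_G(\varepsilon)$.

## 3 Coarse-graining of directed graphs

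Throughout, $C$ and $c$ denote positive absolute constants.

### 3.1 Comparison with low-rank approximation

Our main result reverses the trivial inequality.

**Theorem 3.1.** For every digraph $G$ and every $\varepsilon\in(0,1)$, with $k=r_G(\varepsilon)$,
$$\kappa_G\big(C\varepsilon\log 2k\big)\le Ck .$$

Neither the number of nodes nor the range of the weights enters this bound. The logarithm cannot be removed, even if somewhat more nodes are allowed:

**Theorem 3.2.** For every fixed $a\ge1$ there are arbitrarily large $k$, together with $\varepsilon\in(0,1)$ and a balanced digraph $G$ with unit node weights, such that
$$r_G(\varepsilon)\le k\qquad\text{and}\qquad \kappa_G\!\left(\frac{c\,\varepsilon\log k}{(\log\log k)^4}\right)>k(\log k)^a .$$

The proofs are in Appendices C and D.

### 3.2 The mechanism: regeneration

Low rank implies that half of every row of $P_q$, with $q\approx1/\varepsilon$, lies *below* one common measure of mass $O(k)$. To build a graph we need a bound in the opposite direction: rows must lie *above* mixtures of a few fixed measures. Running the walk for logarithmically longer converts the first kind of bound into the second.

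**Theorem 3.3.** Let $q>0$ and $\nu\ge1$. Suppose a measure $\sigma$ with $|\sigma|\le\nu$ satisfies
$$\sum_y\min\{P_q(x,y),\sigma(y)\}\ge\tfrac12\qquad\text{for all }x .$$
Then, for $p=q/(C\log2\nu)$, there are stochastic matrices $A\in\mathbb R^{N\times n}$ and $B\in\mathbb R^{n\times N}$ with $n\le C\nu$ and
$$P_p\ge\tfrac12AB .$$

Qualitative decompositions of this kind belong to the theory of small sets (Kendall and Montana, 2002). The new content is the linear number of measures together with the logarithmic time.

The idea is that the walk carries only about $\log\nu$ bits of information. Among $\log\nu$ consecutive steps there is thus one in which only boundedly many bits change hands. At that step, paths can be rerouted through a random set of $O(\nu)$ states, as in Wyner's (1975) soft covering. Appendix B makes this rerouting exact and valid for all starting nodes at once.

The rows of $B$ then become new nodes, following the splitting technique of Nummelin (1978). The original nodes are eliminated by a Schur complement, or Kron reduction (Dörfler and Bullo, 2013).

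### 3.3 The frequency perspective

On a digraph, $L$ need not be diagonalizable, and it is not clear that its eigenvalues should give any upper bound on $\kappa_G$. Counting with algebraic multiplicity, define a hard and a soft count of low frequencies:
$$n_G(q)=\#\{\lambda:|\lambda|\le q\},\qquad d_G(q)=\sum_\lambda\frac q{q+\lambda}=\operatorname{Tr}P_q .$$

**Sampling:** The soft count acts as a Nyquist rate.

**Theorem 3.4.** For every digraph and all $q,\delta>0$ there is $S\subseteq V$ with
$$|S|\le(1+\delta)\,d_G(q),\qquad h(S)\le4(1+1/\delta)/q .$$
Harmonic interpolation recovers every signal $u$ from its values on $S$ with error at most $h(S)\|Lu\|$.

Avena and Gaudillière (2013) constructed a random set of mean size $d_G(q)$ that is hit in mean time at most $1/q$ from each *fixed* node. Theorem 3.4 gives a single set that works for all nodes, without a factor $\log N$.

**What the spectrum determines:** The two counts bound $\kappa_G$ from both sides.

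**Theorem 3.5.** Let $0<\varepsilon\le1/16$. Every digraph satisfies
$$\tfrac14\,n_G\big(1/(16\varepsilon)\big)\le r_G(\varepsilon)\le\kappa_G(\varepsilon)\le32\,d_G(1/\varepsilon).$$
Moreover, every list $0=\lambda_0\le\lambda_1\le\dots\le\lambda_{N-1}$ is the spectrum of

- a directed star with $\kappa_G(\varepsilon)\le n_G(2/\varepsilon)$, and of
- a directed path with $r_G(\varepsilon)\ge d_G(1/\varepsilon)/8$.

High frequencies may therefore not simply be discarded on a digraph. In the worst case, each real eigenvalue $\lambda\gg1/\varepsilon$ costs a fraction of order $1/(\varepsilon\lambda)$ of a node. Appendix E proves both theorems.

## 4 Spectral networks on coarse graphs

**Dir-ResolvNets:** We consider networks with forward filters of order $K$ and real parameters, the variant Koke and Cremers (2024) use in their experiments:
$$X^0=X,\qquad Y^\ell=\sum_{j=1}^KR^jX^{\ell-1}\Theta^\ell_j+\mathbf 1b^\ell,\qquad X^\ell=\rho(Y^\ell).$$
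We call $\rho$ **admissible** if it is convex and 1-Lipschitz with $\rho(0)=0$. ReLU, the absolute value and the identity are admissible. With $\|\cdot\|_{\max}$ the largest absolute entry, the features are bounded by
$$a_0=\|X\|_{\max},\qquad a_\ell=a_{\ell-1}\max_{i'}\sum_{j,i}|(\Theta^\ell_j)_{ii'}|+\|b^\ell\|_{\max}.$$
Graph-level features are $\Omega(X)_i=\sum_x\mu_x|X_{xi}|$. We write $\underline Y^\ell,\underline X^\ell$ for the features of the same network run on $\underline G$ with input $J^\downarrow X$.

**Stability of networks:** Closeness of resolvents is not enough for the usual layer-wise argument, since $J^\downarrow J^\uparrow$ need not be the identity and $J^\uparrow$ need not commute with $\rho$. We handle the first problem by giving each coarse node a delay node, and the second by a convexity inequality.

**Theorem 4.1.** Let $G$ be a digraph and $\varepsilon\in(0,1)$. Let $(n,\tau)$ be either
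$$\big(r_G(\varepsilon),\ \varepsilon\log2r_G(\varepsilon)\big)\qquad\text{or}\qquad\big(d_G(1/\varepsilon),\ \varepsilon\big),$$
and assume $\tau\le1/2$. There is a coarse-graining with at most $Cn$ nodes and error $C\tau$ such that, for every forward network with admissible $\rho$, every input and every layer,
$$\|Y^\ell-J^\uparrow\underline Y^\ell\|_{\max}\le CK\ell\,a_\ell\,\tau\log(1/\tau).$$
If $G$ is balanced and $\rho\ge0$, then also
$$\|\Omega(X^\ell)-\Omega(\underline X^\ell)\|_{\max}\le CK\ell\,a_\ell\,|\mu|\,\tau\log(1/\tau).$$

The coarse graph is chosen before the network and the input. Node-level outputs are recovered as $\rho(J^\uparrow\underline Y^\ell)$, so the original graph is visited only at the beginning and the end. The proof is in Appendix F.

## 5 Examples

**Two scales:** Let $W=W^{\rm regular}+\omega W^{\rm high}$. Choose $S$ to contain one node from each closed communicating class of the walk with weights $W^{\rm high}$. The Laplacian of $W^{\rm high}$ is invertible on $V\setminus S$, so $h(S)=O(1/\omega)$ as $\omega\to\infty$. Lemma C.1 gives a coarse-graining on $S$ with error $O(1/\omega)$.

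**Discretized spaces:** Suppose the rows of $e^{-tL}$ lie below a measure of mass $\nu$. For instance, a bound $e^{-tL}(x,y)\le bt^{-m/2}\mu_y$ gives $\nu=b|\mu|t^{-m/2}$. The same domination holds at all later times, so Theorem 3.3 applies with $q=(\log2)/t$. By (3) below, $O(\nu)$ nodes give error $O(t\log2\nu)$, however fine the discretization.

**Eigenvalue growth:** Suppose $n_G(q)\le bq^s$ for all $q\ge1$, with $0\le s<1$. Then
$$d_G(q)\le\sum_\lambda\min\{1,q/|\lambda|\}=\int_q^\infty n_G(t)\,\frac q{t^2}\,dt\le\frac{bq^s}{1-s}.$$
Hence $\kappa_G(\varepsilon)\le32b\varepsilon^{-s}/(1-s)$ for $\varepsilon\le1/16$, whatever the Jordan structure of $L$.

## 6 Conclusion

In the $\ell^\infty$ operator norm, a digraph can be coarse-grained almost as far as its resolvent can be compressed by any matrix, and the loss is $(\log k)^{1-o(1)}$ in the worst case. Forward resolvent networks with admissible non-linearities follow this reduction.

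The constants in Theorem 3.1 are very large, and the coarse graphs may be dense. We have not treated backward filters, and we do not know whether the factor $\log(1/\tau)$ in Theorem 4.1 is necessary.

## A Notation and elementary facts

We write $L_U$ for the principal submatrix on $U\subseteq V$, and $L_{SU}$ for an off-diagonal block. Matrices and vectors on $U$ are extended by zeros when needed. Auxiliary symbols are local to each appendix, except that Appendix F continues the notation of Appendix C.

**(F1) Killed walks.** The matrix $e^{-tL_U}$ is the transition matrix of the walk killed on leaving $U$. Hence
$$(L_U+q)^{-1}=\int_0^\infty e^{-qt}e^{-tL_U}\,dt$$
is non-negative, increasing in $U$ and decreasing in $q$. In particular, $d_G(aq)\le a\,d_G(q)$ for $a\ge1$. Letting $q\downarrow0$ shows that $\det L_U\ge0$ and $\operatorname{adj}L_U\ge0$. The mean exit times from $U$ are all finite exactly when $L_U$ is invertible, and they then form the vector $L_U^{-1}\mathbf 1$.

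**(F2) Harmonic interpolation.** Suppose $h(S)<\infty$. Let $E$ be restriction to $S$, and let $H(x,r)$ be the probability that the walk from $x$ first meets $S$ at $r$. Then $H$ is stochastic. The signal $v=u-HEu$ vanishes on $S$ and satisfies $Lv=Lu$ elsewhere. By (F1),
$$\|u-HEu\|\le h(S)\|Lu\|.$$

**(F3) Change of scale.** For $q\ge1$ we have $P_q=q\big(I-(q-1)(L+q)^{-1}\big)R$. So $P_q$ is within $2q\varepsilon$ of a matrix of rank at most $r_G(\varepsilon)$.

## B Proof of Theorem 3.3

For a family $\mathcal B$ of measures, a **$\mathcal B$-combination** is a linear combination of its members with non-negative coefficients. We first find a random family that serves each single starting point well.

**Lemma B.1.** Let $0<\delta\le1/2$. Let $Q$ be a substochastic matrix whose rows lie below a measure $\sigma_0$. Put $\nu_0=|\sigma_0|+1$ and $T=\lceil\delta\log2\nu_0\rceil$. There is a random family $\mathcal B$ of measures with
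$$\mathbb E\,\#\mathcal B\le\lambda(\delta)\nu_0,\qquad\lambda(\delta)=\exp\exp(C_0/\delta^2),$$
where $C_0\ge1$ is absolute, that has the following property. For every $x$ there are an integer $1\le n\le2T+1$ and a random $\mathcal B$-combination $\xi\le Q^n(x,\cdot)$ with
$$\mathbb E\,|Q^n(x,\cdot)-\xi|\le3\delta .$$

*Proof.* Add an absorbing state of $\sigma_0$-mass one that receives the missing mass of each row. Its coordinate is deleted from all measures at the end. We may thus assume that $Q$ is stochastic and $|\sigma_0|=\nu_0$.

The measure $\sigma=\sum_{i\ge0}2^{-i}\sigma_0Q^i$ dominates all rows of $Q$ and satisfies $|\sigma|=2\nu_0$ and $\sigma Q\le2\sigma$. For $i\ge1$ put
$$p_i(x,y)=Q^i(x,y)/\sigma(y)\le1,$$
with $0/0=0$. Set
$$s=\frac4\delta,\qquad K_1=e^{s/\delta},\qquad\eta=\frac\delta{K_1},\qquad K_2=e^{2s/(\eta\delta)},\qquad\lambda_*=\frac{4K_2}{(\eta\delta)^2}.$$

For each state $w$, define a measure by the pointwise minimum
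$$\beta_w(y)=\min\big\{(\zeta Q^T)(y):\ 0\le\zeta\le Q(w,\cdot),\ |\zeta|\ge1-\eta\big\}.$$
Let $N_w$ be independent Poisson variables with means $\lambda_*\sigma(w)$, and let $\mathcal B=\{\beta_w:N_w\ge1\}$. Then $\mathbb E\#\mathcal B\le2\lambda_*\nu_0\le\lambda(\delta)\nu_0$. Now fix $x$.

*Step 1: Choosing a time.* Let $X_0=x,X_1,\dots,X_{T+2}=Y$ be the chain with transition matrix $Q$. For $1\le j\le T$ put
$$a_j=\frac{p_j(x,X_j)}{p_{j+1}(x,X_{j+1})},\qquad b_j=\frac{p_{T+1-j}(X_{j+1},Y)}{p_{T+2-j}(X_j,Y)}.$$
Writing out the expectations gives
$$\mathbb E\,a_j^{-1}\le\sum_z(\sigma Q)(z)\,p_{j+1}(x,z)\le2,$$
$$\mathbb E\,b_j^{-1}\le\sum_{w,z,y}Q^j(x,w)Q(w,z)Q^{T+2-j}(w,y)=1 .$$
Both products telescope:
$$\prod_ja_j\le\frac1{p_{T+1}(x,X_{T+1})},\qquad\prod_jb_j\le\frac1{p_{T+1}(X_1,Y)}.$$
Each right-hand side has expectation at most $|\sigma|$. By Jensen's inequality,
$$\sum_j\mathbb E(\log a_j+\log b_j)\le2\log2\nu_0 .$$
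Since $\log_+t\le\log t+1/(et)$, some $j$ satisfies
$$\mathbb E(\log_+a_j+\log_+b_j)\le2/\delta+3/e\le s .$$
Fix this $j$. By Markov's inequality,
$$\mathbb P(b_j>K_1)\le\delta,\qquad\mathbb P(a_j>K_2)\le\eta\delta/2 .$$

*Step 2: The measures $\beta_w$ are large.* Let $i=T+1-j$, so that $1\le i\le T$. Every $\zeta$ allowed in the definition of $\beta_w$ satisfies
$$(\zeta Q^i)(y)\ge\gamma_w(y):=\sum_zQ(w,z)\min\{Q^i(z,y),K_1Q^{i+1}(w,y)\}-\eta K_1Q^{i+1}(w,y).$$
Hence $\beta_w\ge(\gamma_w)_+Q^{T-i}$, and
$$|\beta_w|\ge\sum_y\gamma_w(y)\ge\mathbb P(b_j\le K_1\mid X_j=w)-\delta$$
whenever $Q^j(x,w)>0$. Therefore
$$\sum_wQ^j(x,w)|\beta_w|\ge1-2\delta. \tag{1}$$

*Step 3: Rerouting.* Put $\pi=Q^{j+1}(x,\cdot)$ and $\alpha_w=N_wp_j(x,w)/\lambda_*$, so that $\mathbb E\alpha_w=Q^j(x,w)$. Define
$$\zeta'_w(z)=Q(w,z)\,\mathbf 1\big[p_j(x,w)\le K_2p_{j+1}(x,z)\big],\qquad\omega=\sum_w\alpha_w\zeta'_w .$$
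As $Q(w,z)\le\sigma(z)$, we have $p_j(x,w)\zeta'_w(z)\le K_2\pi(z)$. Consequently
$$\mathbb E\,\omega(z)\le\pi(z),\qquad\operatorname{Var}\omega(z)\le\frac{K_2}{\lambda_*}\pi(z)^2 .$$
This gives $\mathbb E|(\omega-\pi)_+|\le\sqrt{K_2/\lambda_*}=\eta\delta/2$.

Let $\zeta_w(z)=\zeta'_w(z)\min\{1,\pi(z)/\omega(z)\}$, where the minimum is one if $\omega(z)=0$. Then $\sum_w\alpha_w\zeta_w\le\pi$, and
$$\mathbb E\sum_w\alpha_w(1-|\zeta_w|)=\mathbb P(a_j>K_2)+\mathbb E|(\omega-\pi)_+|\le\eta\delta .$$
Call $w$ good if $|\zeta_w|\ge1-\eta$. The expected sum of $\alpha_w$ over all other $w$ is at most $\delta$. By the definition of $\beta_w$,
$$\xi:=\sum_{w\text{ good}}\alpha_w\beta_w\le\sum_w\alpha_w\zeta_wQ^T\le Q^{j+1+T}(x,\cdot).$$
This is a $\mathcal B$-combination, and (1) gives $\mathbb E|\xi|\ge1-3\delta$. ∎

*Proof of Theorem 3.3.*

*Step 1: A dominated kernel.* Write $\theta=p/q<1$ and $\gamma=1-\theta$. Split $P_q=Q_0+Q_1$ with $Q_0(x,y)=\min\{P_q(x,y),\sigma(y)\}$. Then $Q_1\ge0$ and $\|Q_1\|\le1/2$. Put
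$$Q=\gamma(I-\gamma Q_1)^{-1}Q_0,\qquad\text{so that}\qquad I-Q=(I-\gamma Q_1)^{-1}(I-\gamma P_q).$$
We have $(I-\gamma P_q)P_p=\theta P_q\ge0$ and $(I-\gamma P_q)\mathbf 1=\theta\mathbf 1$. Hence
$$P_p\ge QP_p,\qquad(1-2\theta)\mathbf 1\le Q\mathbf 1\le\mathbf 1,\qquad Q(x,\cdot)\le\sigma':=2\sigma .$$

*Step 2: Treating the exceptional nodes.* Set
$$\delta_j=2^{-j}/100,\qquad\lambda_j=\lambda(\delta_j),\qquad m_j=\lceil4\log\lambda_{j+1}\rceil=\lceil4(\log\lambda_j)^4\rceil .$$
Start with $V_0=V$. As long as $\sigma'(V_j)>1/8$, apply Lemma B.1 to $Q_{V_j}$ with parameter $\delta_j$, independently $m_j$ times. The corresponding time parameter satisfies $T_j\le\delta_j\log(4\nu+2)+1$. Let $\mathcal B_j$ be the union of the resulting families.

Let $V_{j+1}$ consist of those $x\in V_j$ for which the missing mass $|Q_{V_j}^n(x,\cdot)-\xi|$ exceeds $6\delta_j$ in every trial. Each trial fails in this sense with probability at most $1/2$. Thus
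$$\mathbb E\,\sigma'(V_{j+1})\le2^{-m_j}\sigma'(V_j),\qquad\mathbb E\#\mathcal B_j\le9m_j\lambda_j\sigma'(V_j).$$
By Markov's inequality we can fix an outcome in which both quantities are at most three times these bounds. Then
$$\sigma'(V_{j+1})\le3\lambda_{j+1}^{-2}\sigma'(V_j)\le\tfrac12\sigma'(V_j).$$
The process therefore stops at an index $J=O(\log2\nu)$, and
$$\sum_j\#\mathcal B_j\le54\nu\Big(m_0\lambda_0+3\sum_{j\ge1}m_j/\lambda_j\Big)=O(\nu).$$

*Step 3: Adding up the losses.* Let $\mathcal B=\{\beta P_p:\beta\in\bigcup_j\mathcal B_j\}$. Let $g(x)$ be the largest mass of a $\mathcal B$-combination below $P_p(x,\cdot)$. Put $e_j=\max_{x\notin V_j}(1-g(x))$, an empty maximum being zero.

For $x\in V_j$, iterating $P_p\ge QP_p$ yields
$$P_p(x,\cdot)\ge Q_{V_j}^n(x,\cdot)P_p+\chi P_p .$$
Here $\chi$ is the restriction of $\sum_{0\le i<n}(Q_{V_j}^iQ)(x,\cdot)$ to $V\setminus V_j$. It is the exit distribution within $n$ steps, so
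$$1-2\theta n\le|Q_{V_j}^n(x,\cdot)|+|\chi|\le1 .$$
For $x\in V_j\setminus V_{j+1}$, a successful trial gives
$$g(x)\ge|Q_{V_j}^n(x,\cdot)|-6\delta_j+|\chi|(1-e_j).$$
Hence
$$e_{j+1}\le e_j+6\delta_j+2\theta(2T_j+1).$$
For $x\in V_J$, take $n=1$. Then $|\chi|\ge1-2\theta-1/8$, so $1-g(x)\le e_J+2\theta+1/8$.

Since $\sum_{j<J}T_j=O(\log2\nu)$, every node satisfies
$$1-g(x)\le\tfrac18+\tfrac{12}{100}+O(\theta\log2\nu).$$
This is at most $1/2$ for $\theta=1/(C\log2\nu)$ with $C$ large. Take the normalized non-zero members of $\mathcal B$ as the rows of $B$. Scaling each combination to mass exactly $1/2$ defines $A$. ∎

## C Proof of Theorem 3.1

**Schur complements:** Fix a non-empty $S\subseteq V$. Put $U=V\setminus S$ and $\Gamma=(L_U+I)^{-1}$. In block form, let
$$H^\downarrow=\begin{pmatrix}I&-L_{SU}\Gamma\end{pmatrix},\qquad H^\uparrow=\begin{pmatrix}I\\-\Gamma L_{US}\end{pmatrix},\qquad\Lambda=I+L_S-L_{SU}\Gamma L_{US}.$$
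The matrices $H^\downarrow$ and $H^\uparrow$ are non-negative, and $w_{rs}:=-\Lambda_{rs}\ge0$ for $r\ne s$. Block multiplication shows
$$I=H^\uparrow E+\Gamma(L+I),\qquad H^\downarrow(L+I)=\Lambda E. \tag{2}$$
It follows that
$$\Lambda^{-1}=ERE^\top\ge0,\qquad ER=\Lambda^{-1}H^\downarrow,\qquad m:=H^\downarrow\mathbf 1=\Lambda\mathbf 1\ge\mathbf 1 .$$

**Lemma C.1.** If $h(S)<\infty$, there is a coarse-graining on the node set $S$ with error $2h(S)$.

*Proof.* Give $\underline G$ the rates $w_{rs}/m_r$. Then $\underline L+I=\operatorname{diag}(m)^{-1}\Lambda$. With $J^\downarrow=\operatorname{diag}(m)^{-1}H^\downarrow$ we get $\underline RJ^\downarrow=ER$. Take $J^\uparrow=H$, and use (F2) together with $\|LR\|=\|I-R\|\le2$. ∎

**Lemma C.2.** Suppose $P_{1/t}\ge\frac12AB$ with stochastic $A,B$ of inner dimension $n$. Then there is a digraph $\widetilde G$ on $V\sqcup S$ with $|S|\le n$, $h(S)=2t$ and
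$$\|\Pi\widetilde R-R\Pi\|\le5t,$$
where $\Pi$ is restriction to $V$.

*Proof.* Delete the zero columns of $A$ and the corresponding rows of $B$. Let $S$ index the remaining ones, and write $P=P_{1/t}$. For distinct $x,y\in V$ and $i\in S$, use the rates
$$x\to y:\ \frac{(P-\frac12AB)(x,y)}t,\qquad x\to i:\ \frac{A(x,i)}{2t},\qquad i\to y:\ \frac{B(i,y)}{t^2}.$$
Every node of $V$ has total rate $1/(2t)$ into $S$, so $h(S)=2t$.

Let $\|f\|\le1$, $\widetilde u=\widetilde Rf$ and $u=\Pi\widetilde u$. Since $\|\widetilde L\widetilde u\|\le2$, the equations on $S$ give $\|E\widetilde u-Bu\|\le2t^2$. The equations on $V$ then give
$$\|(L'+I)u-\Pi f\|\le t,\qquad L':=(I-P)/t .$$
The matrix $L'$ is a Laplacian, so its resolvent $R'$ is stochastic and $\|u-R'\Pi f\|\le t$. Finally, $L-L'=tL'L$ implies $R'-R=t(R'L')(LR)$, which has norm at most $4t$. ∎

Let $\iota=\binom IB$. This matrix is stochastic and $\Pi\iota=I$. Apply Lemma C.1 to $(\widetilde G,S)$, and compose its translation operators with $\Pi$ and $\iota$. This proves
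$$P_{1/t}\ge\tfrac12AB\quad\Longrightarrow\quad\kappa_G(9t)\le n. \tag{3}$$

*Proof of Theorem 3.1.* A single node always gives error at most $2$, so assume $\varepsilon\le1/4$. Put $q=1/(4\varepsilon)$. By (F3) there is $F$ of rank at most $k$ with $\|P_q-F\|\le1/2$.

Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Choose such a basis $(v_i)$ of the row space of $F$ in $\ell^1$. Since $\|F\|\le3/2$, all rows of $F$ lie below
$$\sigma(y)=\tfrac32\sum_i|v_i(y)|,\qquad|\sigma|\le\tfrac32k .$$
Then $(P_q(x,\cdot)-\sigma)_+\le(P_q(x,\cdot)-F(x,\cdot))_+$ has mass at most $1/2$. Theorem 3.3 applies with $\nu=3k/2$, and (3) with $t=1/p$ completes the proof. ∎

## D Proof of Theorem 3.2

We use two classical results.

- For $d,g\ge3$ there is a simple $d$-regular graph of girth at least $g$ with at most $4d^g$ vertices (Erdős and Sachs, 1963).
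- For $f:\{\pm1\}^m\to\mathbb R$ and $0\le\theta\le1$, the Fourier–Walsh coefficients satisfy $\sum_I\theta^{|I|}\hat f(I)^2\le\|f\|_{1+\theta}^2$ under the uniform measure (Bonami, 1970).

Let $\alpha$ be a measure on $\{\pm1\}^m$ with mass at most one and entries at most $K2^{-m}$, where $K\ge e$. Applying the second result to its density with $\theta=1/\log K$ gives
$$\sum_{i<j}\Big(\sum_u\alpha(u)u_iu_j\Big)^2\le e^2\log^2K .$$
By Cauchy–Schwarz, any two such measures satisfy
$$\sum_{u,v}\alpha(u)\beta(v)\langle u,v\rangle^2\le m+2e^2\log^2K. \tag{4}$$

**The graph.** For a large integer $s$, put
$$T=2^s,\qquad m=s^4,\qquad D=2^m,\qquad K=e^{s^{3/2}},\qquad\varepsilon=5/T .$$
Take a $2D$-regular graph $\mathcal H$ of girth at least $5T$ on $n_0\le4(2D)^{5T}$ vertices. Give it an Eulerian orientation. At each vertex, label the $D$ incoming edges by $\{\pm1\}^m$, and likewise the $D$ outgoing edges.

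The nodes of $G$ are the $n_0D$ edges of $\mathcal H$. Let $P$ move from an edge entering a vertex with label $u$ to the edge leaving it with label $v$, with probability proportional to $\langle u,v\rangle^{2s}$. Then $P$ is doubly stochastic and has rank at most $k:=n_0m^{2s}$.

Take unit node weights and $L=(1/\varepsilon-1)(I-P)$. This graph is balanced, and
$$R=\varepsilon\sum_{j\ge0}(1-\varepsilon)^jP^j .$$
Since $R-\varepsilon I$ has rank at most $k$, we have $r_G(\varepsilon)\le k$.

**Typical pairs.** Call a step *large* if $|\langle u,v\rangle|\ge3\sqrt m$. For uniform $v$,
$$\mathbb E\langle u,v\rangle^{2s}\ge\binom ms\frac{(2s)!}{2^s}\ge(ms/4)^s .$$
So a step of $P$ fails to be large with probability at most $(36/s)^s$. Call a pair of nodes $(x,y)$ *typical* if $y$ is reached from $x$ in at most $T$ steps, all large. By the girth condition, this path is unique.

**Claim.** For any probability measures $\alpha,\beta$ on the nodes, one can mark at most $2D/K$ nodes so that the typical pairs whose paths avoid the marks have $\alpha\otimes\beta$-mass at most $0.9$.

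*Proof.* We may assume that the typical pairs have mass above $0.9$. Then for some $y_0$, the nodes $x$ with $(x,y_0)$ typical have $\alpha$-mass above $0.9$. Discard all other $x$, which accounts for mass at most $0.1$.

Subdivide each edge of $\mathcal H$, and identify the nodes of $G$ with the midpoints. All remaining typical paths lie in the ball of radius $4T$ about $y_0$, and this ball is a tree. Restrict $\alpha$ and $\beta$ to it. Choose a centroid $z$ for $\alpha+\beta$, so that each branch at $z$ has masses $\alpha_i+\beta_i\le1$. Pairs inside a common branch have total mass
$$\sum_i\alpha_i\beta_i\le\tfrac14\sum_i(\alpha_i+\beta_i)^2\le\tfrac12 .$$
All other typical paths contain $z$. If $z$ is a midpoint, mark it, and we are done.

Otherwise $z$ is a vertex of $\mathcal H$. Mark each incoming edge whose branch has $\alpha$-mass above $K/D$, and each outgoing edge whose branch has $\beta$-mass above $K/D$. These are at most $2D/K$ marks. The masses of the unmarked branches, indexed by their labels, satisfy (4). Its right-hand side is at most $2m$ for large $s$. By Markov's inequality, the pairs making a large step between unmarked edges at $z$ have mass at most $2/9$. Finally, $0.1+0.5+2/9<0.9$. ∎

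**The lower bound.** Consider a coarse-graining with $n\le Kn_0/(100(T+1))$ nodes, and put $F=J^\uparrow\underline RJ^\downarrow$. Draw $x$ uniformly and $y$ from $F(x,\cdot)$. The law of $(x,y)$ is a mixture of $n$ product measures. Apply the claim to each of them, and let $\mathcal T$ be the set of typical pairs whose paths avoid all marks. Under this law, $\mathcal T$ has probability at most $0.9$.

Now draw $y$ from $R(x,\cdot)$ instead. Each position of the walk with matrix $P$ is uniform, so for large $s$ the probability of $\mathcal T$ is at least
$$1-e^{-5}-T(36/s)^s-(T+1)\frac{2n}{Kn_0}\ge0.95 .$$
Hence $\|R-F\|\ge1/20$, and therefore
$$\kappa_G(1/25)>\frac{Kn_0}{100(T+1)}=k\exp\big(s^{3/2}-O(s\log s)\big).$$
We have $k\to\infty$ and $\log k=O(2^ss^4)$. The right-hand side thus exceeds $k(\log k)^a$ for large $s$. The same estimate gives $T\ge c'\log k/(\log\log k)^4$ for an absolute $c'>0$. Since $1/25=\varepsilon T/125$, the theorem follows. ∎

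## E Proofs of Theorems 3.4 and 3.5

The following lemma is essentially due to Avena and Gaudillière (2013). We include a short proof.

**Lemma E.1.** For $V'\subseteq V$ and $p>0$ there is a random $S\subseteq V'$ such that, with $U=V'\setminus S$, the matrix $L_U$ is invertible and
$$\mathbb E|S|=p\operatorname{Tr}(L_{V'}+p)^{-1},\qquad\mathbb E\,L_U^{-1}\mathbf 1\le\mathbf 1/p .$$

*Proof.* In the identity
$$\det(L_{V'}+p)=\sum_{U\subseteq V'}p^{|V'\setminus U|}\det L_U,$$
all terms are non-negative by (F1). Choose $U$ with probability proportional to its term. Differentiating in $p$ gives the first claim. Differentiating in the matrix entries gives
$$\operatorname{adj}(L_{V'}+p)=\sum_Up^{|V'\setminus U|}\operatorname{adj}L_U .$$
Dropping the non-negative terms with $\det L_U=0$ shows $\mathbb EL_U^{-1}\le(L_{V'}+p)^{-1}$. The latter matrix has row sums at most $1/p$. ∎

*Proof of Theorem 3.4.* Put $b=2(1+1/\delta)$, $p_j=2^jq$ and $V_0=V$. Given $V_j$, draw $S_j\subseteq V_j$ from Lemma E.1 with parameter $p_j$. Let $V_{j+1}$ be the set of nodes in $V_j\setminus S_j$ whose mean exit time from $V_j\setminus S_j$ exceeds $b/p_j$.

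By Markov's inequality, $\mathbb P(x\in V_j)\le b^{-j}$. In particular, $V_j$ is almost surely empty for large $j$. For $S=\bigcup_jS_j$, the monotonicity in (F1) gives
$$\mathbb E|S|\le\sum_jp_j\sum_x\mathbb P(x\in V_j)\,(L+q)^{-1}_{xx}\le d_G(q)\sum_j(2/b)^j=(1+\delta)\,d_G(q).$$

Let $t_j$ be the largest mean hitting time of $S$ from a node outside $V_j$, with $t_0=0$. From a node in $V_j\setminus V_{j+1}$, the walk reaches $S_j$ or leaves $V_j$ in mean time at most $b/p_j$. By the strong Markov property, $t_{j+1}\le t_j+b/p_j$. Thus $h(S)\le2b/q$ almost surely, and some outcome also satisfies the size bound. The interpolation statement is (F2). ∎

*Proof of Theorem 3.5.*

*Upper bound.* Theorem 3.4 with $\delta=1$ and $q=16/\varepsilon$ gives $h(S)\le\varepsilon/2$ and $|S|\le2d_G(16/\varepsilon)\le32d_G(1/\varepsilon)$. Apply Lemma C.1.

*Lower bound.* We use perturbation determinants, as in Demuth et al. (2015). Let $k=r_G(\varepsilon)$ and $q=1/(16\varepsilon)$. By (F3), $P_q=F+Z$ with $\operatorname{rank}F\le k$ and $\|Z\|\le1/8$. The function
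$$\varphi(z)=\frac{\det(I-zP_q)}{\det(I-zZ)}=\det\big(I-zF(I-zZ)^{-1}\big)$$
is holomorphic for $|z|<8$, and $\varphi(0)=1$. On $|z|=4$, the matrix $zF(I-zZ)^{-1}$ has rank at most $k$ and norm at most $9$, so $|\varphi(z)|\le10^k$. Each eigenvalue $\lambda$ with $|\lambda|\le q$ contributes a zero $1+\lambda/q$ of modulus at most $2$. Jensen's formula gives $2^{n_G(q)}\le10^k$, whence $n_G(q)\le4k$.

*The star.* Let node $i\ge1$ jump to node $0$ at rate $\lambda_i$. The Laplacian is triangular with the prescribed spectrum. The set $S=\{i:\lambda_i\le2/\varepsilon\}$ has $h(S)\le\varepsilon/2$, so Lemma C.1 applies.

*The path.* Let node $i\ge1$ jump to $i-1$ at rate $\lambda_i$, and put $q=1/(4\varepsilon)$. Split $1,\dots,N-1$ into consecutive blocks, closing a block as soon as its sum of $1/\lambda_i$ reaches $1/q$. Zero eigenvalues form singleton blocks.

Suppose there are $n-1$ closed blocks. Each contributes at most $2$ to $d_G(q)$. Node $0$ and the unfinished block contribute at most $1$ each. Thus
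$$n\ge d_G(q)/2\ge d_G(1/\varepsilon)/8 .$$

Prescribe arbitrary values at node $0$ and at the ends of the closed blocks. Interpolate within each block with increments $u_i-u_{i-1}$ proportional to $1/\lambda_i$, and keep $u$ constant after the last closed block. This gives an $n$-dimensional space of signals with $\|Lu\|\le2q\|u\|$.

If $\|R-F\|\le\varepsilon$ and $\operatorname{rank}F<n$, this space contains $u\ne0$ with $F(L+I)u=0$. Then
$$\|u\|=\|(R-F)(L+I)u\|\le\varepsilon(2q+1)\|u\|<\|u\|,$$
a contradiction. ∎

## F Proof of Theorem 4.1

Underlined symbols refer to the coarse graph and its subset $S$.

**Lemma F.1.** Suppose $h(S)\le t\le1/16$, and put $\Delta=2t\lceil\log_2(1/t)\rceil$. There are a digraph $\underline G$ on at most $2|S|$ nodes, containing $S$ and with every node reachable from $S$, and a stochastic matrix $J^\downarrow$, such that:

1. $ER=\underline E\,\underline RJ^\downarrow$.
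2. If $\rho$ is admissible, $\|(L+I)u\|\le a$ and $\|(\underline L+I)\underline u\|\le a$, then
$$\|ER\rho(u)-\underline E\,\underline R\rho(\underline u)\|\le\|Eu-\underline E\,\underline u\|+8\Delta a .$$

*Proof.* We have $8t\le\Delta<1$. From any node, the walk avoids $S$ for time $2t$ with probability at most $1/2$. Hence
$$\|e^{-\Delta(L_U+I)}\|\le t. \tag{5}$$
Put $Z=H^\downarrow H^\uparrow\ge I$. By (2), $H^\uparrow\mathbf 1=\mathbf 1-\Gamma\mathbf 1$, so $(1-t)m\le Z\mathbf 1\le m$. Also by (2), every signal $f$ satisfies
$$ERf=\Lambda^{-1}ZEf+ER\Gamma(L+I)f. \tag{6}$$
We build a graph that reproduces $\Lambda$ exactly and $Z$ approximately, up to a common scaling of rows.

*Step 1: Delay nodes.* For distinct $r,s\in S$ put
$$z_{rs}=\min\{Z_{rs},\Delta w_{rs}\},\qquad z_r=\sum_{s\ne r}z_{rs},\qquad c_r=m_r-z_r\ge1 .$$
Whenever $z_r>0$, add a node $\hat r$. Use the rates
$$r\to s:\ \frac{w_{rs}-(1-\Delta)z_{rs}/\Delta}{c_r},\qquad r\to\hat r:\ \frac{z_r}{\Delta c_r},\qquad\hat r\to s:\ \frac{1-\Delta}\Delta\cdot\frac{z_{rs}}{z_r}.$$
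All are non-negative, and $\underline\Gamma=\Delta I$ on the delay nodes. Let $\mathsf D=\operatorname{diag}(c_r)$. Row $r$ of $\mathsf D\underline H^\downarrow$ has the entries $c_r$ at $r$ and $z_r$ at $\hat r$. The matrices $\mathsf D\underline\Lambda$ and $\Lambda$ have equal off-diagonal entries and equal row sums $m$, so they coincide.

Let both rows $r$ and $\hat r$ of $J^\downarrow$ be $H^\downarrow(r,\cdot)/m_r$. Then $\mathsf D\underline H^\downarrow J^\downarrow=H^\downarrow$, which proves the first claim.

*Step 2: Comparing $Z$ with $Z'=\mathsf D\underline Z$.* We have $Z'_{rr}=c_r$, and $Z'_{rs}=(1-\Delta)z_{rs}$ for $r\ne s$. Put $\phi(v)=L_{SU}e^{-v(L_U+I)}L_{US}\ge0$. For $r\ne s$,
$$w_{rs}\ge\int_0^\infty\phi_{rs}(v)\,dv,\qquad Z_{rs}=\int_0^\infty v\,\phi_{rs}(v)\,dv .$$
Therefore
$$0\le Z_{rs}-z_{rs}\le\int_\Delta^\infty(v-\Delta)\phi_{rs}(v)\,dv=\big(L_{SU}\Gamma\,e^{-\Delta(L_U+I)}\,\Gamma L_{US}\big)_{rs}.$$
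By (5) and $H^\uparrow\mathbf 1\le\mathbf 1$, these differences sum over $s$ to at most $tm_r$. On the diagonal,
$$Z'_{rr}-Z_{rr}=m_r-(Z\mathbf 1)_r+\sum_{s\ne r}(Z_{rs}-z_{rs})\in[0,2tm_r].$$
So row $r$ of $Z-Z'$ has $\ell^1$-norm at most $(3t+\Delta)m_r\le2\Delta m_r$. Since $\Lambda^{-1}\ge0$ and $\Lambda^{-1}m=\mathbf 1$,
$$\|\Lambda^{-1}Z\|\le1,\qquad\|\Lambda^{-1}Z-\underline\Lambda^{-1}\underline Z\|\le2\Delta. \tag{7}$$

*Step 3: The remainder in (6).* Let $g\ge0$. Splitting the integral for $\Gamma$ at time $\Delta$, and using $\Gamma g\le Rg$ and (5), gives
$$\Gamma g\le\int_0^\Delta e^{-vL}g\,dv+t\|Rg\|\mathbf 1 .$$
As $R$ commutes with $e^{-vL}$, we obtain $\|R\Gamma g\|\le2\Delta\|Rg\|$.

Convexity and $\rho(0)=0$ give a discrete form of Kato's (1972) inequality. With $\rho'$ a subgradient,
$$\big((L+I)\rho(u)\big)_x\le\rho'(u_x)\big((L+I)u\big)_x\le a .$$
Thus $g=a\mathbf 1-(L+I)\rho(u)$ is non-negative, and $\|Rg\|\le2a$ because $\|u\|\le a$. Now
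$$R\Gamma(L+I)\rho(u)=aR\Gamma\mathbf 1-R\Gamma g$$
is a difference of two non-negative signals, each bounded by $4\Delta a$. Its norm is therefore at most $4\Delta a$. On $\underline G$, the inequality $\underline\Gamma g\le\Delta g$ gives the bound $2\Delta a$ in the same way.

Apply (6) to $\rho(u)$ and to $\rho(\underline u)$. By (7), the leading terms differ by at most $\|Eu-\underline E\,\underline u\|+2\Delta a$. Adding the two remainders proves the second claim. ∎

*Proof of Theorem 4.1.* If $\tau$ exceeds a small absolute constant, a single node of weight $|\mu|$ suffices, because all features are bounded by $a_\ell$. Otherwise there are $t=C'\tau\le1/16$, with $C'\ge1$ absolute, a digraph $\widetilde G$ whose nodes include $V$, and a set $S$ of $O(n)$ of its nodes with
$$h(S)\le t,\qquad\|\Pi\widetilde R-R\Pi\|\le3t .$$
In the first case this is the graph of Lemma C.2 used in the proof of Theorem 3.1. In the second case take $\widetilde G=G$, $\Pi=\iota=I$ and $S$ from Theorem 3.4.

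Apply Lemma F.1 to $(\widetilde G,S)$, obtaining $\underline G$ and $\widetilde J^\downarrow$. With $H$ the harmonic interpolation on $\widetilde G$, put
$$J^\downarrow=\widetilde J^\downarrow\iota,\qquad J^\uparrow=\Pi H\underline E .$$
By the first claim of that lemma and (F2), this coarse-graining has error at most $5t$.

Say that a triple of signals $(u,\widetilde u,\underline u)$ on the three graphs has **type** $(a,\delta)$ if
$$\|(L+I)u\|,\ \|(\widetilde L+I)\widetilde u\|,\ \|(\underline L+I)\underline u\|\le a$$
and
$$\|u-\Pi\widetilde u\|+\|E\widetilde u-\underline E\,\underline u\|\le\delta .$$
By (F2), such a triple satisfies $\|u-J^\uparrow\underline u\|\le\delta+2ta$. Types propagate as follows.

- For an input column $f$, the triple $(Rf,\widetilde R\iota f,\underline RJ^\downarrow f)$ has type $(\|f\|,3t\|f\|)$.
- A constant $b$ has type $(|b|,0)$.
- Under linear combinations, types add with the absolute values of the coefficients.
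- Applying an admissible function and then the respective resolvent turns type $(a,\delta)$ into $(a,\delta+9\Delta a)$. This follows from Lemma F.1, from $3t\le\Delta$, and from the fact that $\Pi$ commutes with pointwise maps.

The last rule also covers powers of the resolvent, because the identity is admissible. By induction, the pre-activations in layer $\ell$ have type $(a_\ell,9\Delta K\ell a_\ell)$. Since $\Delta=O(\tau\log(1/\tau))$, this proves the node-level bound.

Finally, give $\underline G$ the node weights $\underline\mu=\mu J^\uparrow\underline R$. They are positive, since no column of $J^\uparrow$ indexed by $S$ vanishes and all nodes are reachable from $S$. If $G$ is balanced, then $\mu L=0$ and hence $\mu R=\mu$. For corresponding columns $u,\underline u$ of $Y^\ell,\underline Y^\ell$, this gives
$$\mu\,\rho(u)-\underline\mu\,\rho(\underline u)=\mu\big(R\rho(u)-J^\uparrow\underline R\rho(\underline u)\big).$$
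One more application of the last rule bounds the right-hand side by $O(\Delta K\ell a_\ell|\mu|)$. For $\rho\ge0$, the left-hand side is the difference of the graph-level features. ∎
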